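# Optimal Sobolev regularity for mixed problems with Lipschitz interfaces: convex domains and a critical angle below 3π/2

Claude

*Autonomous unpublished manuscript*

*2020 Mathematics Subject Classification.* 35J25, 35B65, 31B15, 49K20.

*Key words and phrases.* Mixed boundary conditions, maximal elliptic regularity, convex domain, Lipschitz interface, reentrant edge.

**Abstract.** We ask when an elliptic operator with mixed boundary conditions on a three-dimensional strong Lipschitz domain maps $W^{1,q}_\Gamma$ onto $W^{-1,q}_\Gamma$ for some $q>3$, if the Dirichlet–Neumann interface is only a Lipschitz graph. For continuous, symmetric coefficients we prove this whenever the domain is convex near the interface. For the Laplacian we also prove it when the slope of the boundary near the interface is below an absolute constant, however steep the interface may be. On the other hand, the property fails on a prism all of whose dihedral angles are smaller than $3\pi/2$. The critical edge angle for Lipschitz interfaces thus lies strictly between $\pi$ and the classical value $3\pi/2$.

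## 1. Introduction

Krumbiegel and Rehberg [15] base their optimality conditions for state constrained parabolic control problems on an elliptic hypothesis: in dimension three,
$$-\nabla\cdot\kappa\nabla+1:\ W^{1,q}_\Gamma(\Omega)\to W^{-1,q}_\Gamma(\Omega)\tag{1.1}$$
must be an isomorphism for some $q>3$. Here $\Gamma$ is the Neumann part of the boundary. They verify this when a $C^1$ chart turns the interface $\partial\Gamma$ into a straight segment on a face or an edge of a convex prism. Their Remark 5.20 explains why the method cannot use Lipschitz charts. This suggests the following question: *which edges tolerate every Lipschitz interface?* Such an interface may touch or cross an edge in a Cantor set.

Gröger [14] gives some $q>2$ in great generality, and Shamir's example [22] excludes $q\ge4$. For polygonal interfaces on polyhedra the edge singularities decide, see Dauge [8] and Maz'ya and Rossmann [17]. At a mixed edge of angle $\omega$ the singularity is $r^{\pi/(2\omega)}$, which permits $q>3$ exactly for $\omega<3\pi/2$. Further polyhedral models are treated by Disser, Kaiser and Rehberg [9]. Brown [3] and Mitrea and Mitrea [19] admit Lipschitz interfaces, but require a crease along the whole interface.

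Without a crease, Ott and Brown [20] obtain nontangential estimates for exponents near one; see Dong and Ulmer [11] for variable coefficients. Brown and Croyle [4] extend Savaré's Besov estimate [21] to Lipschitz interfaces on $C^{1,1}$ boundaries. Dong and Li [10] deduce $W^{1,q}$ solvability, in dimension three for $3/2<q<3$, if the boundary is flat enough in terms of the Lipschitz constant of the interface. The flat case is also related to the fractional Laplacian on Lipschitz domains, see Colombo, Fernández-Real and Ros-Oton [7].

On a flat boundary, interpolating the Besov estimate with Hölder continuity already leads beyond $q=3$. Our subject is the effect of edges. We show that convex singularities of any kind are harmless. So are slightly reentrant edges, in a range of angles independent of the interface. But the criterion $\omega<3\pi/2$ is false for Lipschitz interfaces: a Cantor comb touching a reentrant edge can be worse than an interface running along it. We do not determine the exact critical angle.

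Several tools are borrowed. The translation argument in Lemma 3.2 is that of [21, 4]. Lemma 3.4 is in the spirit of Federer's dimension reduction and of quantitative stratification [6]. Lemma 3.5 uses a boundary comparison of Benedicks type [2]. The passage to inhomogeneous equations follows Caffarelli and Peral [5] and Shen [23].

Section 2 contains the assumptions and results. In Section 3 we estimate solutions along the interface, and Section 4 derives the isomorphism property. The counterexample is constructed in Section 5.

## 2. Mixed boundary value problems

### 2.1. Notations and assumptions

Let $\Omega\subset\mathbb R^3$ be a bounded domain and $\Gamma\subset\partial\Omega$ relatively open. The space $W^{1,q}_\Gamma(\Omega)$ is the closure in $W^{1,q}(\Omega)$ of the smooth functions vanishing near $\partial\Omega\setminus\Gamma$, and $W^{-1,q}_\Gamma$ is the dual of $W^{1,q'}_\Gamma$.

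We write $x=(x',x_3)$ and $B_R=B(0,R)$. For a ball $B$, $tB$ is its concentric dilate, and
$$[g]_{s,B}=\Big(|B|^{-1}\int_B|g|^s\Big)^{1/s},$$
where functions are extended by zero.

**Definition 2.1.** Let $L\ge1$, and let $\phi:\mathbb R^2\to\mathbb R$ and $\psi:\mathbb R\to\mathbb R$ be $L$-Lipschitz. The associated *model* consists of
$$\Lambda=\{x_3>\phi(x')\},\qquad D=\{x\in\partial\Lambda:\ x_2\ge\psi(x_1)\}.$$
Its interface $I$ is the curve $\iota(t)=(t,\psi(t),\phi(t,\psi(t)))$.

**Assumption 2.2.** $\Omega$ is a strong Lipschitz domain, and $\kappa$ is real, symmetric and uniformly elliptic. It is uniformly continuous on $\Omega_\circ$ and on $\Omega\setminus\overline{\Omega_\circ}$, where $\Omega_\circ\Subset\Omega$ is a $C^1$ domain.

**Assumption 2.3.** For each $x\in\partial\Gamma$, a $C^1$ diffeomorphism $\Phi$ defined near $x$ carries the pair $(\Omega,\partial\Omega\setminus\Gamma)$ locally onto a model $(\Lambda,D)$, and one of the following holds:

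a) $\phi$ is convex;

b) $\operatorname{Lip}\phi\le\varepsilon_0$, and $\Phi'(x)\kappa(x)\Phi'(x)^T$ is a multiple of the identity.

Here $\varepsilon_0>0$ is an absolute constant, small enough for Lemmas 2.9 and 3.5. It does not depend on $\psi$.

**Remark 2.4.** Case a) contains the configurations of [15, Assumption 5.6]. It also contains every convex domain whose Dirichlet part is, in local graph coordinates, the region on one side of a Lipschitz graph.

### 2.2. The regularity results

**Theorem 2.5.** *Under Assumptions 2.2 and 2.3 there is $q_0>3$ such that (1.1) is an isomorphism for all $q\in[q_0',q_0]$.*

Thus the elliptic hypothesis [15, Assumption 2.6] holds for all these configurations.

**Theorem 2.6.** *There is $\omega_1\in(\pi,3\pi/2)$ with the following property. For every $\omega\in[\omega_1,3\pi/2]$ there are a prism $\Omega$, whose only reentrant edge has angle $\omega$, and a closed planar Lipschitz domain $D$ in one of its faces, such that for $\Gamma=\partial\Omega\setminus D$ the operator*
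$$-\Delta+1:W^{1,q}_\Gamma(\Omega)\to W^{-1,q}_\Gamma(\Omega)$$
*is not surjective for any $q\ge3$.*

Call $\omega\in(0,2\pi)$ *admissible* if $-\Delta+1$ is an isomorphism for some $q>3$ whenever $\Omega$ is a strong Lipschitz domain and, near each point of $\partial\Gamma$, the configuration is congruent to a model with
$$\phi=0\qquad\text{or}\qquad\phi(x')=\cot(\omega/2)\,|e\cdot x'|,\quad |e|=1.$$

**Corollary 2.7.** *The infimum $\omega^*$ of the inadmissible angles satisfies $\pi<\omega^*<3\pi/2$.*

*Proof.* Theorem 2.5 covers $\omega\le\pi+2\arctan\varepsilon_0$. The example of Theorem 2.6, given in (5.11), has the required local form, as one sees by projecting along the bisector of the edge. □

### 2.3. Discussion of local solutions

Fix a model and a constant, symmetric, positive definite matrix $A$. Until the end of Section 4 we assume either a) $\phi$ is convex, or b) $\operatorname{Lip}\phi\le\varepsilon_0$ and $A$ is a multiple of the identity. Constants may depend on $L$ and $A$ unless they are called absolute.

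A function $v$ is a *solution in a ball $B$* if it belongs to $W^{1,2}(\Lambda\cap tB)$ for all $t<1$, has zero trace on $D\cap B$, and satisfies
$$\int_\Lambda A\nabla v\cdot\nabla\zeta=0\qquad\text{for all }\zeta\in C_0^\infty(B\setminus D).$$
We put $m(B)=\sup_{\Lambda\cap B}|v|$.

**Lemma 2.8.** *There are $\alpha\in(0,1)$ and $c_0\ge2$ such that the following holds for balls $B$ of radius $r$. If $v$ is a solution in $2B$, then*
$$[\nabla v]_{2,B}\le \frac cr\,m(2B),\qquad |v(x)-v(y)|\le c\Big(\frac{|x-y|}r\Big)^{\alpha}m(2B)\quad(x,y\in\overline\Lambda\cap B).\tag{2.1}$$
*If $B$ is centred on $D$ and $v$ is a solution in $c_0B$, then*
$$m(B)\le c\,r\,[\nabla v]_{2,c_0B}.\tag{2.2}$$

*Proof.* Apply the map $x\mapsto(x_1,x_2-\psi(x_1),x_3-\phi(x'))$ and reflect evenly. This gives a solution of a uniformly elliptic equation outside a half-plane, vanishing on that half-plane. The claims follow from the inequalities of Caccioppoli and Poincaré and the interior and boundary De Giorgi–Moser estimates [13, Ch. 8]. The boundary estimates apply because a half-plane has uniformly positive capacity density. □

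**Lemma 2.9.** *After enlarging $c_0$, if $v$ is a solution in $2c_0B$ and this ball misses $I$, then*
$$[\nabla v]_{4,B}\le c\,[\nabla v]_{2,c_0B}.$$

*Proof.* Only one boundary condition occurs in a large multiple of $B$. In case a), make $A$ the identity by a linear map, which preserves convexity. Then $\sup|\nabla v|$ is bounded by the quadratic mean of $\nabla v$ on a larger ball. For the Neumann condition this is [1, Thm. 1.1], whose constant depends only on the volume density of the convex domain. For the Dirichlet condition it follows from barriers in supporting half-spaces and (2.2).

In case b), flatten the boundary and reflect evenly or oddly. The normalized coefficients are within $3\varepsilon_0$ of the identity, so Meyers' interior $W^{1,4}$ estimate [18] applies for small $\varepsilon_0$. □

## 3. Estimates along the interface

For an interval $J$ with midpoint $t_J$ put
$$x_J=\iota(t_J),\qquad B_J=B(x_J,8L^2|J|),\qquad m_J=m(B_J).$$
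Let $\mathcal D_n(J)$ be the partition of $J$ into $2^n$ equal intervals. Since $\operatorname{Lip}\iota\le2L^2$, every $J'\in\mathcal D_n(J)$ with $n\ge1$ satisfies $x_{J'}\in\frac18\overline{B_J}$ and $B_{J'}\subset\frac58B_J$.

The aim of this section is the following bound.

**Proposition 3.1.** *For every $\varepsilon>0$ there is $c_\varepsilon$ such that each bounded solution in $B_J$ satisfies*
$$\sum_{J'\in\mathcal D_n(J)}m_{J'}^{5/2}\le c_\varepsilon\,2^{\varepsilon n}\,m_J^{5/2}\qquad(n\ge0).$$

### 3.1. Planar screens

Let $\mathcal C$ be a closed convex cone with nonempty interior in the plane $\{x_3=0\}$. Let $E$ be a closed subset of this plane with $E+\mathcal C\subset E$. Denote by $h$ the Newtonian equilibrium potential of $E\cap\overline{B_4}$, and put
$$V=1-h.$$
This function is subharmonic and even in $x_3$, and $0\le V\le1$. By Wiener's criterion it is continuous in $B_4$ and vanishes on $E\cap B_4$.

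**Lemma 3.2.** *Let $k\ge1$ and $\rho\le1/(10k)$. Let $x_j\in B_1$ be points with mutual distances at least $\rho$ and $\operatorname{dist}(x_j,E)\le k\rho$. Then*
$$\sum_j\sup_{B(x_j,k\rho)}V^2\le c(k,\mathcal C)\log(1/\rho).$$

*Proof.* Choose a radial $\eta\in C_0^\infty(B_4)$ equal to one on $B_3$, and put $w=\eta V$. Outside $E$ we have $-\Delta w=g$, where $\|g\|_{L^2}+\|w\|_{W^{1,2}}\le c$. For $e\in\mathcal C$, the translate $w_e=w(\cdot+e)$ vanishes on $E$ and has the same energy as $w$. Hence
$$\|\nabla w-\nabla w_e\|_{L^2}^2=2\int\nabla w\cdot\nabla(w-w_e)=2\int g\,(w-w_e)\le c|e|.\tag{3.1}$$
Every horizontal vector is a difference of two vectors in $\mathcal C$ of comparable length. Thus the bound (3.1) holds for all horizontal $e$.

Take the Fourier transform in $x'$ and set
$$Y(\xi,t)=|\partial_t\hat w|^2+|\xi|^2|\hat w|^2,\qquad \mathcal E(\xi)=\int_0^\infty Y(\xi,t)\,dt .$$
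Averaging (3.1) over $|e|\le1/s$ gives $\int_{|\xi|>s}\mathcal E\le c\min(1,1/s)$.

For $t>0$ we have $\partial_t^2\hat w=|\xi|^2\hat w-\hat g$, so $|\partial_tY|\le(2|\xi|+1)Y+|\hat g|^2$. Consequently,
$$\int_0^tY\le\min(1,2t|\xi|)\,\mathcal E+t\Big(\mathcal E+\int_0^\infty|\hat g|^2\Big).$$
Integration in $\xi$ yields
$$\int_{|x_3|<t}|\nabla w|^2\le c\,t\log(2/t)\qquad(0<t\le1).\tag{3.2}$$

Let $y_j\in E$ be nearest to $x_j$. Near $y_j$, the function $V$ vanishes on the sector $y_j+\mathcal C$. Subharmonicity and Poincaré's inequality give
$$\rho\sup_{B(x_j,k\rho)}V^2\le c\int_{B(y_j,4k\rho)}|\nabla w|^2 .$$
These balls have bounded overlap, and (3.2) finishes the proof. □

### 3.2. Convex boundaries

**Lemma 3.3.** *Let $(\Lambda,D)$ be an affine image of a model, where $\Lambda$ is a half-space or a convex wedge, and suppose $E\subset D$. If $v$ is a solution for the Laplacian in $B_9$ with $|v|\le1$, then $|v|\le2V$ in $\Lambda\cap B_8$.*

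*Proof.* Let $\mu$ be the equilibrium measure, which is supported in $\overline\Lambda$. By convexity, on the faces of $\Lambda$ outside $E$,
$$\partial_\nu V(x)=\int\frac{(x-z)\cdot\nu(x)}{4\pi|x-z|^3}\,d\mu(z)\ge0 .$$
Moreover, $h\le4/|x|$, so $V\ge1/2$ on $\partial B_8$. For $t>0$, the function $(\pm v-2V-t)^+$ vanishes near $D\cup\partial B_8$. Testing with it in $\Lambda\cap B_8$ shows that it is zero. □

To reach general convex boundaries we use a bounded quantity which decreases under localization unless the boundary is conical. For convex $\phi$ and nonempty $U\subset\mathbb R^2$, let
$$H_U(e)=\sup\{\xi\cdot e:\ \xi\in\partial\phi(x'),\ x'\in U\},\qquad \mathcal P(U)=\int_{|e|=1}H_U(e)\,de.$$
Thus $\mathcal P(U)$ is the perimeter of the convex hull of the subgradients over $U$. It is monotone in $U$, invariant under rescaling of the model, and lies in $[0,2\pi L]$. Let $U_J$ be the open disc onto which $B_J$ projects, and put $\mathcal P_J=\mathcal P(U_J)$.

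**Lemma 3.4.** *For every $\varepsilon>0$ there is an integer $N=N(\varepsilon,L,A)$ with the following property. For every convex model and every bounded solution in $B_J$, some $n\in\{1,\dots,N\}$ satisfies*
$$\sum_{J'\in\mathcal D_n(J)}|J'|^\varepsilon e^{N\mathcal P_{J'}}m_{J'}^2\le|J|^\varepsilon e^{N\mathcal P_J}m_J^2 .$$

*Proof.* Otherwise there is a counterexample $(\phi_N,\psi_N,v_N)$ for each $N$. Normalize it so that $J=[-\frac12,\frac12]$, $x_J=0$ and $m_J=1$. Then
$$2^{\varepsilon n}<\sum_{J'\in\mathcal D_n(J)}e^{-N(\mathcal P^N_J-\mathcal P^N_{J'})}(m^N_{J'})^2\qquad(1\le n\le N).\tag{3.3}$$

*Step 1: passage to the limit.* Along a subsequence, $\phi_N\to\phi$ and $\psi_N\to\psi$ locally uniformly. By (2.1), we may assume that on each ball $tB_J$, $t<1$, Hölder extensions of $v_N$ converge uniformly, with limit $v$ on $\overline\Lambda$, and that $1_{\Lambda_N}\nabla v_N$ converges weakly in $L^2$ to $1_\Lambda\nabla v$. The limit vanishes on $D$. A test function supported away from $D$ is eventually supported away from $D_N$. Hence $v$ is a solution in $B_J$, and $|v|\le1$.

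For open $U$, the quantity $H_U(e)$ is a supremum of difference quotients. Therefore $\liminf\mathcal P^N_J\ge\mathcal P(U_J)$. Limits of subgradients are subgradients, so $\limsup\mathcal P^N_{J'}\le\mathcal P(\overline{U_{J'}})$.

Call $J'$ *full* if $\mathcal P(\overline{U_{J'}})=\mathcal P(U_J)$, or equivalently if $H_{\overline{U_{J'}}}=H:=H_{U_J}$. The other terms of (3.3) tend to zero. Thus
$$2^{\varepsilon n}\le\sum_{J'\in\mathcal D_n(J)\text{ full}}\ \sup_{\overline\Lambda\cap\overline{B_{J'}}}v^2\qquad\text{for all }n\ge1.\tag{3.4}$$

*Step 2: the limit is a cone.* By (3.4), each generation contains a full interval. Choose one from each, and let $z'$ be an accumulation point of the centres of their discs. Then $H$ is the support function of $\partial\phi(z')$. For $x'\in U_J$ and $\xi\in\partial\phi(x')$,
$$H(x'-z')\le\phi(x')-\phi(z')\le\xi\cdot(x'-z')\le H(x'-z').$$
So equality holds throughout, and we may replace $\phi$ globally by $\phi(z')+H(\cdot-z')$.

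Let $J'\in\mathcal D_n(J)$ be full, and put $y=x'_{J'}-z'$. The equalities show that $\xi\cdot y\ge H(y)-c2^{-n}$ for all subgradients $\xi$ over $\overline{U_{J'}}$. Fullness now gives
$$H(y)+H(-y)\le c\,2^{-n}.\tag{3.5}$$

*Step 3: the possible cones.* If $\partial\phi(z')$ has interior points, (3.5) implies $|y|\le c2^{-n}$. The number of full intervals per generation is then bounded, contradicting (3.4).

If $\partial\phi(z')$ is a point, $\Lambda$ is a half-space, and we take $E=D$.

If $\partial\phi(z')$ is a segment, $\Lambda$ is a convex wedge. By (3.5), the points $x_{J'}$ of full intervals lie within $c2^{-n}$ of its edge. The projection of $D$ is invariant under translations in the cone $\{e_2\ge L|e_1|\}$. At least one of the two projected faces is invariant under a subcone with nonempty interior. Let $E$ be the part of $D$ in that closed face. Then $E$ is planar and invariant under a sector. Moving $x'_{J'}$ in an interior direction of the subcone shows that $\operatorname{dist}(x_{J'},E)\le c2^{-n}$ for full $J'$.

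In the last two cases, transform $A$ into the identity. Cover the image of $E\cap\frac14\overline{B_J}$ by finitely many small balls centred on the image of $E$, and apply Lemmas 3.3 and 3.2 in each. They bound the right side of (3.4) by $cn$ for large $n$, which is a contradiction. □

### 3.3. Almost flat boundaries

A direct perturbation of Lemma 3.2 would require a smallness depending on $\mathcal C$. The next comparison avoids this dependence.

**Lemma 3.5.** *There are absolute constants $\varepsilon_1,c>0$ such that the following holds. Let $\tilde A$ be measurable and symmetric on $\mathbb R^3$, with $\|\tilde A-\mathrm{Id}\|_\infty\le\varepsilon_1$. Let $v\in C(B_9)$ vanish on $E\cap B_9$, solve $\nabla\cdot\tilde A\nabla v=0$ outside $E$, and satisfy $|v|\le1$. Then*
$$\sup_{B(x,\rho)}|v|\le c\sup_{B(x,\rho)}V^{4/5}\qquad(x\in E\cap B_1,\ 0<\rho\le1).$$

*Proof.* All constants in this proof are absolute. Write $m(r)$ and $M(r)$ for the suprema of $|v|$ and $V$ over $B(x,r)$. We first note that
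$$M(r)\le c\,[V]_{1,B(x,2r)}\le c\,V(x+re_3).\tag{3.6}$$
The first inequality is subharmonicity. The second holds for the Poisson kernel of the half-space, uniformly in its pole, and hence for $V$.

Given $\delta>0$, the fundamental solution $\tilde G$ of $-\nabla\cdot\tilde A\nabla$ satisfies
$$1-\delta\le4\pi|y-z|\,\tilde G(y,z)\le1+\delta\tag{3.7}$$
if $\varepsilon_1$ is small. Indeed, by translation and scaling it suffices to consider $z=0$ and $|y|=1$. As the coefficients tend uniformly to the identity, the bound $\tilde G(y,0)\le c/|y|$ of [16], together with the interior estimates, gives compactness locally uniformly off the pole and weakly in $W^{1,4/3}_{\rm loc}$. Every limit is the Newtonian kernel.

For $r\le1$, let $h_r$ and $\mu_r$ be the Newtonian equilibrium potential and measure of $E\cap\overline{B(x,r/4)}$. Put
$$w=1-(1+\delta)^{-1}\int\tilde G(\cdot,z)\,d\mu_r(z).$$
By (3.7), $1-h_r\le w\le1-h_r+2\delta$. In particular, $w\ge0$ everywhere and $w\ge3/4$ on $\partial B(x,r)$. The maximum principle gives
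$$|v|\le2m(r)\,(1-h_r+2\delta)\quad\text{in }B(x,r).\tag{3.8}$$

Fix $y\in B(x,r/32)$. On the cylinder $\{|z'-y'|<r/8,\ |z_3|<r/16\}$ consider the harmonic function
$$Q(z)=64r^{-2}\big(|z'-y'|^2-2z_3^2\big).$$
It is nonnegative on $E$, at least $1/2$ on the lateral surface, and at least $-1/2$ on the two bases. On the bases, $V\ge M(r)/c$ by (3.6) and Harnack's inequality. Hence $1-h_r\le2Q+2cV/M(r)$ in the cylinder. Since $Q(y)\le0$, (3.8) yields
$$m(\rho)\le c_1\Big(\delta+\frac{M(\rho)}{M(r)}\Big)m(r)\tag{3.9}$$
for $\rho\le r/32$. After enlarging $c_1$, this also holds for $r/32<\rho\le r$, because then $M(\rho)\ge M(r)/c$.

Now fix $\delta\in(0,1)$ with $2c_1\delta\le\delta^{4/5}$. The function $M$ is positive, continuous and tends to zero with $r$. Choose radii $1=r_0>r_1>\dots$ with $M(r_k)=\delta^kM(1)$. By (3.9), $m(r_k)\le\delta^{4k/5}$. For $r_{k+1}<\rho\le r_k$ it follows that
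$$m(\rho)\le\Big(\frac{M(\rho)}{\delta M(1)}\Big)^{4/5}.$$
Finally, $M(1)\ge1/c$, because $h$ is at most the equilibrium potential of the disc of radius $4$. □

*Proof of Proposition 3.1.* In case a), start from $J$ and subdivide according to Lemma 3.4 as long as the generation is at most $n-N$. This ends in a partition of $J$ into dyadic intervals of generations in $(n-N,n]$. Each contains at most $2^N$ members of $\mathcal D_n(J)$. Therefore
$$\sum_{J'\in\mathcal D_n(J)}m_{J'}^2\le2^Ne^{2\pi LN}\,2^{\varepsilon n}m_J^2,$$
which implies the claim because $m_{J'}\le m_J$.

In case b), apply $x\mapsto(x',x_3-\phi(x'))$ and reflect evenly. The Dirichlet part becomes $E=\{x_3=0,\ x_2\ge\psi(x_1)\}$. The normalized coefficients are within $3\varepsilon_0\le\varepsilon_1$ of the identity. Apply Lemmas 3.5 and 3.2 in boundedly many small balls covering the image of $\iota(J)$. This bounds the sum by $c(1+n)m_J^{5/2}$. □

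## 4. The proof of Theorem 2.5

We use the following form of [23, Thm. 4.2.3].

**Proposition 4.1.** *Let $2<q<q_1$, let $B_*$ be a ball, and let $F\in L^2(4B_*)$ and $g\in L^q(4B_*)$. Suppose that for each ball $B\subset2B_*$ with $|B|\le8^{-3}|B_*|$ one has $|F|\le|F_B|+|R_B|$ on $2B$, where*
$$[R_B]_{q_1,2B}\le c\big([F]_{2,4B}+[g]_{2,4B}\big),\qquad [F_B]_{2,2B}\le c[g]_{2,4B}+\eta[F]_{2,4B}.$$
*If $\eta$ is below a positive threshold depending only on $c,q,q_1$, then $F\in L^q(B_*)$.*

**Lemma 4.2.** *Put $q_1=3+\alpha/4$. For every ball $B$ and every solution $v$ in $4B$,*
$$[\nabla v]_{q_1,2B}\le c\,[\nabla v]_{2,4B}.$$

*Proof.* First let $|J|=1$, and let $v$ be a solution in $c_0B_J$. Consider the points of $\Lambda\cap B(x_J,1/4)$ whose distance to $I$ lies in $(2^{-n-1},2^{-n}]$. Each has a nearest point in $\iota(J')$ for some $J'\in\mathcal D_n(J)$.

The points belonging to one $J'$ are covered by boundedly many balls of radius comparable to $2^{-n}$, whose $2c_0$-fold dilates lie in $B_{J'}\setminus I$. Lemma 2.9 and (2.1) give
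$$\int_{\Lambda\cap B(x_J,1/4)}|\nabla v|^{q_1}\le c\sum_n2^{n(q_1-3)}\sum_{J'\in\mathcal D_n(J)}m_{J'}^{q_1}.$$
By (2.1), $m_{J'}\le c2^{-\alpha n}m_J$. Since $q_1-5/2\ge1/2$, Proposition 3.1 with $\varepsilon=\alpha/8$ bounds the right side by
$$c\sum_n2^{n(\alpha/4-\alpha/2+\alpha/8)}m_J^{q_1}\le c\,m_J^{q_1}.$$

Together with (2.2) and scaling, this proves $[\nabla v]_{q_1,B}\le c[\nabla v]_{2,c'B}$ for balls centred on $I$ and solutions in $c'B$, with a fixed $c'$. Any other ball either falls under Lemma 2.9 or lies in a comparable ball centred on $I$. The estimate therefore holds for all balls, with a larger $c'$. Covering $2B$ by small balls completes the proof. □

*Proof of Theorem 2.5.* Let $f\in W^{-1,q}_\Gamma$ with $2<q<4$, and let $u\in W^{1,2}_\Gamma\subset L^6$ be the Lax–Milgram solution.

Fix $x\in\partial\Gamma$ and pass to its chart. The transformed coefficient $\tilde\kappa$ is continuous at $\Phi(x)$; call its value $A$. For test functions supported near $\Phi(x)$ and away from $D$, the equation takes the form
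$$\int_\Lambda\tilde\kappa\nabla u\cdot\nabla\zeta=\int_\Lambda g\cdot\nabla\zeta,\qquad g\in L^q .$$
Here the zero order term $g_0\in L^q$ has been absorbed by writing it as the $x_3$-derivative of $\int_{\phi(x')}^{x_3}g_0(x',t)\,dt$.

Let $B_*$ be a small ball about $\Phi(x)$, and let $B$ be as in Proposition 4.1. In the $W^{1,2}(\Lambda)$-closure of $C_0^\infty(4B\setminus D)$, solve
$$\int_\Lambda A\nabla w\cdot\nabla\zeta=\int_\Lambda\big(g+(A-\tilde\kappa)\nabla u\big)\cdot\nabla\zeta .$$
Then
$$[\nabla w]_{2,4B}\le c[g]_{2,4B}+c\|A-\tilde\kappa\|_{L^\infty(\Lambda\cap4B_*)}[\nabla u]_{2,4B},$$
and $u-w$ is a solution in $4B$. By Lemma 4.2, Proposition 4.1 applies with $F=|\nabla u|$, $F_B=|\nabla w|$ and $R_B=|\nabla(u-w)|$ once $B_*$ is small.

Thus $\nabla u\in L^q$ near $x$ whenever $2<q<q_1$. The exponent $q_1$ depends only on $L$ and the ellipticity of $A$. For each $x$, fix $q_x\in(3,q_1)$ and a corresponding neighbourhood. The map from $f$ to the restriction of $\nabla u$ is bounded for the exponent $2$ and, by the closed graph theorem, for $q_x$. Writing $f=f_0-\nabla\cdot f_1$ and interpolating gives all exponents in $[2,q_x]$ on the same neighbourhood. Finitely many of these neighbourhoods cover $\partial\Gamma$.

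Away from $\partial\Gamma$, a cut-off reduces the equation to a pure Dirichlet or pure Neumann problem [15, Thm. 5.17]. Under Assumption 2.2, both pure operators are isomorphisms for $q\in[2,q_2]$ with some $q_2>3$; see [12] and [15, Prop. 5.21, Rem. 5.15].

Hence there is $q_0>3$ such that $u\in W^{1,q}(\Omega)$ whenever $q\in[2,q_0]$. Since its trace vanishes on the Dirichlet part, flattening, translation and mollification show that $u\in W^{1,q}_\Gamma$. Thus (1.1) is bijective, and its inverse is bounded by the open mapping theorem. Duality gives the range $[q_0',2]$. □

## 5. The proof of Theorem 2.6

We now write $(x_2,x_3)=(r\cos\vartheta,r\sin\vartheta)$ and consider the wedge
$$\Lambda=\{0<\vartheta<\omega\},\qquad \lambda=\frac{\pi}{2\omega}\in\Big[\frac13,\frac38\Big].$$
All estimates in Sections 5.1 and 5.2 are uniform in this range.

### 5.1. The potential of a half-line

Let $G$ be $\pi$ times the Neumann function of $\Lambda$. It is symmetric, homogeneous of degree $-1$, and invariant under translations along the edge. Flattening, reflection, [16] and interior Hölder continuity give $\beta\in(0,1)$ with
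$$0<G(x,z)\le\frac c{|x-z|},\qquad |G(x,z)-G(\tilde x,z)|\le\frac{c|x-\tilde x|^\beta}{|x-z|^{1+\beta}}\quad\text{if }|x-\tilde x|\le\tfrac12|x-z|.\tag{5.1}$$
If one of the points lies on the edge, then $G(x,z)=\lambda/|x-z|$. Indeed, this function satisfies the Neumann condition, and the solid angle at the edge is $2\omega$.

By (5.1), the limit
$$p(x)=\lim_{R\to\infty}\Big(\int_0^RG(x,ze_2)\,dz-\lambda\log R\Big)$$
exists away from the half-line $[0,\infty)e_2$.

**Lemma 5.1.** *With $t=\operatorname{arsinh}(x_1/r)$,*
$$p(x)=\lambda\log\frac4r-\frac12\log\big(2\cosh2\lambda t-2\cos2\lambda\vartheta\big).$$

*Proof.* Both sides are harmonic and satisfy the Neumann condition on the open faces off the half-line. Both change by $-\lambda\log s$ under $x\mapsto sx$. Near an interior point of the half-line, both equal minus the logarithm of the distance to it, up to a bounded term. At nonzero points of the edge, both tend to $\lambda\log(2/|x_1|)$.

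The difference is therefore bounded and homogeneous of degree zero. The coordinates $(t,\vartheta)$ are conformal on the unit sphere. So the difference is a bounded harmonic function on a strip with Neumann conditions, apart from one removable point. By reflection and Liouville's theorem it is constant, and its value at the edge is zero. □

At a point $x=(\pm s,r,0)$ of the face $\vartheta=0$, with $s>0$, the lemma gives
$$p(x)+\lambda\log|x|=\begin{cases}\log(r/s)+a+O\big((s/r)^2\big),&s\le2r,\\[2pt] \lambda\log2+O\big((r/s)^{2\lambda}\big),&r\le2s,\end{cases}\tag{5.2}$$
where $a=2\lambda\log2-\log(2\lambda)$. The construction rests on the inequality
$$a-\log2\ge\tfrac1{10}.\tag{5.3}$$
It holds because the left side decreases on $[\frac13,\frac38]$ and equals $\log\frac43-\frac14\log2>0.11$ at the right endpoint.

### 5.2. A subsolution for a Cantor comb

We will choose first a large constant $k_0$ and then a large number $\ell$. Constants in $O(\cdot)$ are independent of both, once $\ell$ is large in terms of $k_0$. The symbol $o(1)$ refers to $\ell\to\infty$ with $k_0$ fixed. Put
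$$\delta=e^{-\ell},\qquad T=2\ell+a,\qquad \sigma=2^{-\lambda}\Big(1+\frac\lambda{40\ell}\Big).$$

Let $S_\pm x=\delta x\pm\frac12e_1$. We identify the attractor of these maps with
$$C=\Big\{\tfrac12\sum_{k\ge0}\pm\delta^k\Big\}\subset\mathbb R,$$
and let $\mu$ be its natural probability measure. For a word $w$ in the two signs, $S_w$ is the corresponding composition. Let $Z=\{|x_1|<1,\ r<1\}$.

**Proposition 5.2.** *For suitable $k_0$ and $\ell$, independent of $\lambda$, there is an upper semicontinuous function $v$ on $\overline\Lambda$, bounded above, such that:*

*i) $v$ is a continuous weak solution of the homogeneous Neumann problem away from $C\times[0,\infty)\times\{0\}$ and from four points at which $v=-\infty$;*

*ii) $v<0$ on $C\times[0,1]\times\{0\}$, and $v(0)>0$;*

*iii) $v\circ S_\pm\ge\sigma v$ on $\overline\Lambda\cap\partial Z$.*

*Proof. Step 1: a slowly varying density.* On $[0,\ell]$ define
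$$f(\tau)=\Big(1-\frac\tau T\Big)^{\lambda-1}+\frac1\ell\Big(k_0e^{-\tau/2}+k_1e^{-(\ell-\tau)/2}\Big),$$
where $k_1$ is determined by $f(\ell)=2\sigma f(0)$. Since $(1-\ell/T)^{\lambda-1}=2\sigma+O(1/\ell)$, we have $k_1=2\sigma k_0+O(1)$. As $1.5<2\sigma<1.6$, this gives $k_0\le k_1\le2k_0$ for large $k_0$.

Extend $f$ continuously to $\mathbb R$ by $f(\tau+\ell)=2\sigma f(\tau)$. Then $|f'|\le ck_0f/\ell$, and $\frac12\le f\le2$ on $[-2,\ell+2]$.

The primitive $F(\tau)=\int_{-\infty}^\tau f$ is finite and satisfies $F(\ell)=2\sigma F(0)$. Put $b(\tau)=e^{-\tau/2}+e^{-(\ell-\tau)/2}$. Direct integration, together with $T-\tau\ge\ell$, gives
$$\lambda F(\tau)+(T-\tau)f(\tau)\ge\lambda F(0)+T+k_0b(\tau)\qquad(0\le\tau\le\ell),\tag{5.4}$$
and
$$(2\sigma-1)\lambda F(0)=T(1-\sigma_0)+o(1),\tag{5.5}$$
where
$$\sigma_0=\Big(1-\frac\ell T\Big)^\lambda=2^{-\lambda}\Big(1+\frac{\lambda a}{2\ell}+O(\ell^{-2})\Big).$$
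In particular, $F(0)$ is comparable to $\ell$.

*Step 2: the potential of one tooth.* Define
$$p_f(x)=\int_0^\infty G(x,ze_2)\,f(-\log z)\,dz .$$
For $\tau_x=-\log|x|\in[-2,\ell+2]$ we claim that, uniformly,
$$p_f(x)=\lambda F(\tau_x)+f(\tau_x)\big(p(x)+\lambda\log|x|\big)+o(1).\tag{5.6}$$
Indeed, the error equals
$$\int_0^\infty\Big(G(x,ze_2)-\frac\lambda z1_{z>|x|}\Big)\big(f(-\log z)-f(\tau_x)\big)\,dz .$$
Substitute $z=|x|s$. By (5.1), the first factor times $|x|$ is bounded in modulus by $c/|1-s|$ for $s\le2$, and by $cs^{-1-\beta}$ for $s\ge2$. For large $\ell$, the second factor is bounded in modulus by
$$c\,k_0\ell^{-1}|\log s|\,e^{\beta|\log s|/2}.$$
Thus the error is $O(k_0/\ell)$. In particular,
$$p_f(\pm e_1)=\lambda F(0)+\lambda\log2+o(1).\tag{5.7}$$

*Step 3: the potential of the comb.* Put
$$P(x)=\int_Cp_f(x-ye_1)\,d\mu(y),\qquad M=\frac{p_f(e_1)}{2(1-\sigma)}+\frac1\ell,\qquad v_0=M-P.$$
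Homogeneity gives $p_f(\delta x)=2\sigma p_f(x)$. Splitting $C$ into its two halves, we obtain
$$P(S_\pm x)=\sigma P(x)+\frac12\int_Cp_f\big(\pm e_1+\delta(x-ye_1)\big)\,d\mu(y).$$
For $x\in\overline\Lambda\cap\overline Z$, the last integral equals $p_f(e_1)+O(\delta^\beta)$. This follows from (5.1) and the bound $f(-\log z)\le c\max(1,z^{-1/2})$. Therefore
$$v_0\circ S_\pm=\sigma v_0+\frac{1-\sigma}\ell+O(\delta^\beta)\quad\text{on }\overline\Lambda\cap\overline Z.\tag{5.8}$$

*Step 4: the sign on the comb.* Let $x=(y,e^{-\tau},0)$ with $y\in C$ and $0\le\tau\le\ell$. The points of $C$ whose expansion first differs from that of $y$ at index $k$ have total mass $2^{-k-1}$. Their distance from $y$ is $\delta^k(1+O(\delta))$.

For $k=0$, (5.6) and the second line of (5.2) show that the integrand in $P(x)$ equals
$$p_f(e_1)+O(e^{-\tau/2})+o(1).$$
For $k\ge1$, the first line of (5.2) shows that it equals, uniformly in $k$,
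$$\lambda F(\tau)+f(\tau)(k\ell-\tau+a)+O\big(e^{-(\ell-\tau)/2}\big)+o(1).$$
Since $\sum_{k\ge1}2^{-k}=1$ and $\sum_{k\ge1}k2^{-k}=2$, we find
$$2P(x)=p_f(e_1)+\lambda F(\tau)+(T-\tau)f(\tau)+O(b(\tau))+o(1).$$

Fix $k_0$ so large that the last term of (5.4) absorbs $O(b(\tau))$. Using (5.7) and then (5.5),
$$\begin{aligned}2(P(x)-M)&\ge\lambda F(0)+T-\frac{\sigma}{1-\sigma}\big(\lambda F(0)+\lambda\log2\big)+o(1)\\&=\frac{T(\sigma_0-\sigma)-\sigma\lambda\log2}{1-\sigma}+o(1)\\&=\frac{\lambda}{2^\lambda-1}\Big(a-\log2-\frac1{20}\Big)+o(1).\end{aligned}\tag{5.9}$$
By (5.3) and $2^\lambda-1\le\lambda$, we have $v_0\le-1/50$ on $C\times[\delta,1]\times\{0\}$ for large $\ell$. One application of (5.8) then gives
$$v_0<0\quad\text{on }C\times[\delta^2,1]\times\{0\}.\tag{5.10}$$

*Step 5: the tips.* Define
$$v=v_0-2M\delta^2\sum_{|w|=2}|x-S_w0|^{-1}.$$
The four poles lie on the edge, so i) holds. Moreover, $v\le M$, and $v$ is upper semicontinuous by Fatou's lemma.

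On $S_w\overline Z$ with $|w|=2$, we have $|x-S_w0|\le\sqrt2\,\delta^2$ and hence $v<0$. With (5.10), this proves the first part of ii). For the second, (5.6) gives $P(0)=\lambda F(0)+O(1)$, whereas $M\ge2\lambda F(0)$ for large $\ell$. Thus $v(0)>0$.

On $S_\pm\partial Z$ the subtracted term is $O(\ell\delta)$. Hence (5.8) gives $v\circ S_\pm\ge\sigma v_0\ge\sigma v$ on $\overline\Lambda\cap\partial Z$ for large $\ell$. This is iii). □

### 5.3. Failure of the isomorphism property

*Proof of Theorem 2.6.* Fix $\ell$ as in Proposition 5.2. The number
$$2\sigma^3=2^{1-3\lambda}\Big(1+\frac\lambda{40\ell}\Big)^3$$
exceeds one at $\lambda=1/3$. It therefore does so for all $\omega$ in some interval $[\omega_1,3\pi/2]$ with $4\pi/3\le\omega_1<3\pi/2$. Fix such an $\omega$, and put
$$\begin{aligned}\Omega&=\Lambda\cap\big((-3,3)\times(-2L,2L)^2\big),\\ D&=\{(y,z,0):\ L\operatorname{dist}(y,C)\le z\le L\}.\end{aligned}\tag{5.11}$$
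Then $\Omega$ is a prism with one reentrant edge, and $D$ is a closed Lipschitz domain in one face.

As $L\to\infty$, the compact sets $D\cap\overline Z$ decrease to $C\times[0,1]\times\{0\}$. We may thus fix $L\ge2$ such that $v<0$ near $D\cap\overline Z$. Since $\operatorname{dist}(\delta y\pm\frac12,C)=\delta\operatorname{dist}(y,C)$ for $|y|\le1$, we also have
$$S_\pm^{-1}D\cap\overline Z=D\cap\overline Z.\tag{5.12}$$

Choose a nonzero $g\in C_0^\infty(\Omega\setminus\overline Z)$ with $g\ge0$, and let $u\in W^{1,2}_\Gamma$ solve $-\Delta u=g$. The function $u$ is continuous and nonnegative. By Harnack's inequality, after reflection at Neumann points, it is positive on $\overline\Omega\setminus D$. Multiplying $g$ by a constant, we may assume that $u\ge v$ on $\overline\Lambda\cap\partial Z$.

For $t>0$, the function $(v-u-t)^+$ on $\overline\Lambda\cap\overline Z$ is supported away from $\partial Z$, from $D$ and from the poles. Testing both equations with it gives $u\ge v$ in $\overline\Lambda\cap Z$.

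By iii), we now have $\sigma^{-1}u\circ S_\pm\ge v$ on $\overline\Lambda\cap\partial Z$. In view of (5.12), the comparison can be repeated. Thus
$$u\circ S_w\ge\sigma^nv^+\quad\text{in }\Lambda\cap Z\qquad(|w|=n).$$

By i) and ii), $v^+$ is positive on a set of positive measure. Each $u\circ S_w$ vanishes on $D\cap Z$, which has positive area. Poincaré's inequality and the scale invariance of $\int|\nabla u|^3$ give
$$\int_{\Lambda\cap S_wZ}|\nabla u|^3\ge c\,\sigma^{3n},$$
with $c>0$ independent of $w$. The $2^n$ sets $S_wZ$ are disjoint. Consequently,
$$\int_\Omega|\nabla u|^3\ge c\,(2\sigma^3)^n\longrightarrow\infty .$$

On the other hand, $(-\Delta+1)u=g+u$ lies in $L^6(\Omega)$, which embeds into $W^{-1,q}_\Gamma$ for every finite $q$. By uniqueness in $W^{1,2}_\Gamma$, this right-hand side has no preimage in $W^{1,q}_\Gamma$ when $q\ge3$. □

**Remark 5.3.** The decisive quantity $a-\log2=(2\lambda-1)\log2-\log(2\lambda)$ is positive for every reentrant angle and vanishes at $\omega=\pi$. This agrees with Lemma 3.2, which excludes $2\sigma^2>1$ on a flat boundary. The exact value of $\omega^*$ remains open.

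## References

[1] A. Banerjee and J. L. Lewis, *Gradient bounds for p-harmonic systems with vanishing Neumann data in a convex domain*, arXiv:1305.0078.

[2] M. Benedicks, *Positive harmonic functions vanishing on the boundary of certain domains in $\mathbb R^n$*, Ark. Mat., 18 (1980), pp. 53–72.

[3] R. M. Brown, *The mixed problem for Laplace's equation in a class of Lipschitz domains*, Comm. Partial Differential Equations, 19 (1994), pp. 1217–1233.

[4] R. M. Brown and L. D. Croyle, *Estimates for the $L^q$-mixed problem in $C^{1,1}$-domains*, arXiv:1902.08843.

[5] L. A. Caffarelli and I. Peral, *On $W^{1,p}$ estimates for elliptic equations in divergence form*, Comm. Pure Appl. Math., 51 (1998), pp. 1–21.

[6] J. Cheeger and A. Naber, *Lower bounds on Ricci curvature and quantitative behavior of singular sets*, Invent. Math., 191 (2013), pp. 321–339.

[7] R. Colombo, X. Fernández-Real and X. Ros-Oton, *The fractional Laplacian in Lipschitz domains: Dahlberg's Theorem and $L^2$-solvability*, arXiv:2607.14909.

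[8] M. Dauge, *Neumann and mixed problems on curvilinear polyhedra*, Integral Equations Operator Theory, 15 (1992), pp. 227–261.

[9] K. Disser, H.-C. Kaiser and J. Rehberg, *Optimal Sobolev regularity for linear second-order divergence elliptic operators occurring in real-world problems*, SIAM J. Math. Anal., 47 (2015), pp. 1719–1746.

[10] H. Dong and Z. Li, *The Dirichlet-conormal problem with homogeneous and inhomogeneous boundary conditions*, arXiv:2003.10980.

[11] H. Dong and M. Ulmer, *Nontangential maximal function estimates for the elliptic mixed boundary value problem with variable coefficients*, arXiv:2603.10973.

[12] J. Elschner, J. Rehberg and G. Schmidt, *Optimal regularity for elliptic transmission problems including $C^1$ interfaces*, Interfaces Free Bound., 9 (2007), pp. 233–252.

[13] D. Gilbarg and N. S. Trudinger, *Elliptic Partial Differential Equations of Second Order*, 2nd ed., Springer, 1983.

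[14] K. Gröger, *A $W^{1,p}$-estimate for solutions to mixed boundary value problems for second order elliptic differential equations*, Math. Ann., 283 (1989), pp. 679–687.

[15] K. Krumbiegel and J. Rehberg, *Second order sufficient optimality conditions for parabolic optimal control problems with pointwise state constraints*, WIAS Preprint 1700, Berlin, 2012.

[16] W. Littman, G. Stampacchia and H. F. Weinberger, *Regular points for elliptic equations with discontinuous coefficients*, Ann. Scuola Norm. Sup. Pisa, 17 (1963), pp. 43–77.

[17] V. Maz'ya and J. Rossmann, *Elliptic Equations in Polyhedral Domains*, American Mathematical Society, 2010.

[18] N. G. Meyers, *An $L^p$-estimate for the gradient of solutions of second order elliptic divergence equations*, Ann. Scuola Norm. Sup. Pisa, 17 (1963), pp. 189–206.

[19] I. Mitrea and M. Mitrea, *The Poisson problem with mixed boundary conditions in Sobolev and Besov spaces in non-smooth domains*, Trans. Amer. Math. Soc., 359 (2007), pp. 4143–4182.

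[20] K. A. Ott and R. M. Brown, *The mixed problem for the Laplacian in Lipschitz domains*, arXiv:0909.0061.

[21] G. Savaré, *Regularity and perturbation results for mixed second order elliptic problems*, Comm. Partial Differential Equations, 22 (1997), pp. 869–899.

[22] E. Shamir, *Regularization of mixed second-order elliptic problems*, Israel J. Math., 6 (1968), pp. 150–168.

[23] Z. Shen, *Periodic Homogenization of Elliptic Systems*, Birkhäuser, 2018.
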